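# On–off shutters that make motion blur ordinary smooth at every speed

Claude

*Autonomous unpublished manuscript*

**Summary.** Motion blur is convolution with the indicator of the set of times at which the shutter is open, dilated by the velocity. A single opening gives the boxcar, for which periodic deconvolution depends on the arithmetic of the velocity. We determine what other sets can achieve when infinitely many openings are allowed. A set $E\subset[0,1]$ with $|\hat 1_E(\xi)|\asymp(1+|\xi|)^{-\nu}$ on the whole real line exists if and only if $\frac12<\nu<1$. A non-increasing function is, up to a constant, a lower bound for some $|\hat 1_E|$ if and only if it is square integrable. One fixed shutter therefore removes the Diophantine problem at all velocities and has degree of ill-posedness $\frac12$, up to a logarithmic factor. For known velocity, additive white noise and Besov balls $B^s_{q,r}$ under $L^p$ loss with $p\le q$ and $p<\infty$, an integral test gives exactly the rates that a fixed shutter can attain. Grey-level shutters attain no others. In one dimension the best exponent is $s/(2s+2)$, whereas no fixed shutter with finitely many openings exceeds $s/(2s+3)$. Wavelet deconvolution attains the new exponent adaptively, under its usual restrictions on the Besov indices.

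*Keywords*: Boxcar blur; Coded exposure; Deconvolution; Discrepancy; Flat polynomials; Minimax estimation

## 1. Motion blur in white noise

Suppose that a periodic scene $f$ moves with constant velocity $v\in\mathbb R^d\setminus\{0\}$ during one unit of time, and that we record

$$Y_n(dx)=\Big\{\int_0^1 f(x-tv)\,\chi(t)\,dt\Big\}dx+n^{-1/2}W(dx),\qquad x\in\mathbb R^d/\mathbb Z^d. \tag{1}$$

Here $W$ is Gaussian white noise and $\chi(t)$ is the transparency of the shutter at time $t$. An *on–off shutter* is an indicator $\chi=1_E$. The estimator may use $v$, but the shutter is to be chosen without knowing $v$, $n$ or the smoothness of $f$. Put $e(x)=\exp(2\pi\mathrm ix)$ and $\hat\chi(\xi)=\int\chi(t)e(-\xi t)\,dt$. The Fourier coefficients of the data are

$$y_l=g_lf_l+n^{-1/2}z_l,\qquad g_l=\hat\chi(v\cdot l),\quad l\in\mathbb Z^d. \tag{2}$$

Take $d=1$ for the moment. We call the blur *ordinary smooth of degree $\nu$* if $|g_l|\asymp(1+|l|)^{-\nu}$, where $\asymp$ means that the ratio is bounded above and away from zero. The boxcar $E=[0,1]$ is far from this. It annihilates frequencies when $v$ is rational and nearly does so when $v$ is irrational.

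Johnstone *et al.* (2004) showed that their wavelet method, WaveD, still applies if $v$ is badly approximable. The effective degree is then $\nu=\frac32$, and the error over homogeneous smoothness classes is $n^{-s/(2s+4)}$ up to logarithms. Johnstone and Raimondo (2004) proved that this exponent is sharp over ellipsoids, and Kerkyacharian *et al.* (2007) treated almost every $v$. Combining several boxcar channels lowers the degree towards 1 (De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011).

We ask how much of this difficulty is forced by the kernel being an indicator. We construct, for each $\gamma>1$, an open set $E\subset[0,1]$ with

$$|\hat 1_E(\xi)|\asymp(1+|\xi|)^{-1/2}\{\log(2+|\xi|)\}^{-\gamma/2}\qquad\text{for all real }\xi. \tag{3}$$

Plancherel's identity rules out $\gamma=1$. Since relation (3) holds at every real frequency, the arithmetic of $v$ plays no role. Over balls of $B^s_{q,r}$, under $L^p$ loss with $p\le q$ and $p<\infty$, this one shutter gives the rate

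$$\{\log(n)^\gamma/n\}^{s/(2s+d+1)} \tag{4}$$

for every $d$, $s$ and $v$. No fixed square integrable $\chi$ gives rate (4) with $\gamma=1$. The power of $n$ cannot be improved even by a transparency $0\le\chi\le1$ that is redesigned for each $n$.

Section 2 reviews related work and the two published tools behind our constructions. Section 3 characterizes the possible decay of $\hat 1_E$, and Section 4 draws the statistical consequences. The proofs are in Appendices A and B.

## 2. Motivations and preliminaries

### 2.1. Coded exposure

Opening and closing the shutter to protect the spectrum is the *coded exposure* of Raskar *et al.* (2006), who found a finite code by computer search. A fixed finite code keeps the asymptotic defect of the boxcar. If $E$ is a finite union of disjoint intervals $(\alpha_k,\beta_k)$, then

$$2\pi\mathrm i\,\xi\,\hat 1_E(\xi)=\sum_k\{e(-\alpha_k\xi)-e(-\beta_k\xi)\}. \tag{5}$$

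So $lg_l$ is an almost periodic sequence that vanishes at $l=0$. It is bounded, its modulus has lower limit zero, and it tends to zero only if it vanishes identically. Such a shutter is thus not ordinary smooth, of any degree, at any speed.

More is known when grey levels are allowed and only one lattice of frequencies matters. Every square summable sequence is dominated by the Fourier coefficients of a bounded function (de Leeuw *et al.*, 1977; Nazarov, 1998). Ajjanagadde *et al.* (2019) used this to design near optimal periodic masks, and theirs is the closest work on design that we know. We need a function with two values and a lower bound on a continuum of frequencies. Indicators with prescribed *gaps* in the spectrum were constructed by Kargaev (1982) and Nazarov and Olevskii (2017).

### 2.2. Flat polynomials and balancing signs

The first tool is the solution of Littlewood's flatness problem by Balister *et al.* (2020), theorem 1.1.

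**Fact 1.** For every $N\ge3$ there are signs $\varepsilon_k=\pm1$ such that $P_N(x)=\sum_{k=0}^{N-1}\varepsilon_ke(-kx)$ satisfies $cN^{1/2}\le|P_N(x)|\le CN^{1/2}$ for all real $x$, with absolute constants $c,C>0$.

A recent preprint (OpenAI, 2026) brings both constants close to 1, which we do not need. These results concern a single scale: a finite code is subject to equation (5), however flat it is.

The second tool is the theorem of Spencer (1985). The form below follows from corollary 4.2 of Balister *et al.* (2020), applied to real and imaginary parts.

**Fact 2.** Let $N\le M$, let $(a_{mk})$ be a complex $M\times N$ matrix with $|a_{mk}|\le1$, and let $x\in[-1,1]^N$. There are signs $\varepsilon_k$ with

$$\max_m\Big|\sum_k(\varepsilon_k-x_k)a_{mk}\Big|\le C\{N\log(2M/N)\}^{1/2}\le C'(MN)^{1/4}.$$

## 3. Shutters in the Fourier domain

### 3.1. The attainable spectra

**Theorem 1.** There is a measurable set $E\subset[0,1]$ with

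$$|\hat 1_E(\xi)|\asymp(1+|\xi|)^{-\nu},\qquad\xi\in\mathbb R,$$

if and only if $\frac12<\nu<1$.

**Theorem 2.** Let $w:[0,\infty)\to[0,\infty)$ be non-increasing.

(a) There are a measurable set $E\subset[0,1]$ and $c>0$ with $|\hat 1_E(\xi)|\ge c\,w(|\xi|)$ for all real $\xi$ if and only if $\int_0^\infty w^2<\infty$.

(b) If $\int_0^\infty w^2<\infty$, $w>0$ and $\xi^{1/2}w(\xi)$ is slowly varying at infinity, then $E$ can be chosen with $|\hat 1_E(\xi)|\asymp w(|\xi|)$ on $\mathbb R$.

Relation (3) is a case of part (b).

*Remark 1.* The proofs give open sets that contain $(\epsilon,1)$, for any prescribed $\epsilon\in(0,1)$. It is enough to flutter during an arbitrarily short initial part of the exposure. The constants depend on $\epsilon$.

*Remark 2.* A finite range of frequencies needs only a finite clock. For the set in theorem 1, Plancherel's identity gives $\|1_E(\cdot+h)-1_E\|_1\le C|h|^{2\nu-1}$. Rounding $1_E$ to its majority value on cells of length $h$ therefore changes $\hat 1_E$ by $O(h^{2\nu-1})$. The two-sided bound survives for $|\xi|\le ch^{-(2\nu-1)/\nu}$ when $h$ is small.

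*Remark 3.* If $E$ satisfies relation (3), the aperture $E^d\subset\mathbb R^d$ has a Fourier transform without real zeros. Its modulus is at least $(1+|\xi|)^{-d/2}$ up to a logarithmic factor, and Plancherel's identity shows that the exponent $d/2$ cannot be lowered.

### 3.2. The two constructions

For theorem 1 we borrow the plan of Balister *et al.* (2020). An even pattern controls the real part of $\hat 1_E$. An odd pattern, found by two applications of fact 2, makes the imaginary part large where the real part is small. The new difficulty is that infinitely many scales interact, so the real part may oscillate like a Weierstrass function. We design it so that the set where it is small is porous. Within the resulting clusters we choose signs by the maximization device of Bang (1951), which Nazarov (1998) also used.

That construction needs time intervals that shrink geometrically towards one centre of symmetry, which is not available at $\nu=\frac12$. For theorem 2 we instead place blocks side by side, each dominating one range of frequencies. Between consecutive blocks we insert a short link that dominates the range where the two could cancel.

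*Remark 4.* The constants obtained are very large, and we make no claim about numerical performance. The noise level in model (1) does not depend on the shutter. For photon noise, where comparison with a short snapshot is less favourable to coding, see Tendero *et al.* (2013).

## 4. Asymptotic theory

### 4.1. An integral test for the attainable rates

Fix $d\ge1$, $s>0$, $1\le p<\infty$, $p\le q\le\infty$ and $1\le r\le\infty$. Let

$$\mathcal R_n(\chi,v)=\inf_{\tilde f}\sup_f\big(\mathbb E\|\tilde f-f\|_p^p\big)^{1/p}$$

be the minimax risk in model (1) over the unit ball of the periodic Besov space $B^s_{q,r}$.

**Theorem 3.** For a positive sequence $\rho_n$ decreasing to zero, the following statements are equivalent.

(a) Some open set $E\subset[0,1]$ has $\mathcal R_n(1_E,v)=O(\rho_n)$ for every $v\ne0$.

(b) Some real $\chi\in L^2[0,1]$ has $\mathcal R_n(\chi,v)=O(\rho_n)$ for at least one $v\ne0$.

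(c) $\sum_n n^{-2}\rho_n^{-(2s+d+1)/s}<\infty$.

A set satisfying relation (3) attains rate (4). Moreover, for each $v\neq0$,

$$\inf_{0\le\chi\le1}\mathcal R_n(\chi,v)\ge c\,n^{-s/(2s+d+1)}, \tag{6}$$

and each fixed $\chi$ of bounded variation has

$$\mathcal R_n(\chi,v)\ge c_\chi\,n^{-s/(2s+d+2)}. \tag{7}$$

*Remark 5.* For a fixed shutter, then, neither grey levels, negative gains nor advance knowledge of the velocity improve the attainable rates. By inequality (7), shutter (3) gains a power of $n$ over every fixed finite code.

### 4.2. Adaptive estimation by wavelet deconvolution

Let $d=1$, and now allow $p>q$. We recall proposition 1 of Johnstone *et al.* (2004). Assume their condition $C_\nu$, that the mean of $|g_l|^{-2}$ over the $j$th dyadic block is $\asymp2^{2j\nu}$. Let

$$1<p<\infty,\quad q\ge1,\quad s\ge\frac1q,\quad 0<r\le\min\Big\{\frac{p(2\nu+1)}{2s+2\nu+1},\frac{p(2\nu+1)-2}{2s+2\nu+1-2/q}\Big\}. \tag{8}$$

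For $f\in B^s_{q,r}$, WaveD with a sufficiently large threshold constant has $(\mathbb E\|\tilde f-f\|_p^p)^{1/p}=O[\{\log(n)/n\}^{\alpha(\nu)}]$, where

$$\alpha(\nu)=\min\Big\{\frac s{2s+2\nu+1},\ \frac{s-1/q+1/p}{2s+2\nu+1-2/q}\Big\}.$$

The estimator does not use $s$, $q$ or $r$. Write $\Phi_{j,k}$ and $\Psi_{j,k}$ for the periodized Meyer scaling functions and wavelets.

**Corollary 1.** Let $d=1$ and let $v\ne0$ be any real number.

(a) For the set of theorem 1, condition $C_\nu$ holds, so WaveD has exponent $\alpha(\nu)$ under conditions (8). The vaguelettes $2^{j\nu}g*\Psi_{j,k}$, together with the constant function, form a Riesz basis of $L^2$. For any class and any loss, the minimax risk lies between those for the coefficients $(1+|l|)^{-\nu}$ at sample sizes $Cn$ and $cn$.

(b) For a set satisfying relation (3), and under conditions (8) with $\nu=\frac12$, a randomized version of WaveD that does not use $s$, $q$ or $r$ has error $O[\{\log(n)^{1+\gamma}/n\}^{\alpha(1/2)}]$.

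*Remark 6.* Part (a) gives indicator kernels that have a wavelet–vaguelette decomposition in the sense of Donoho (1995), at every speed. This is the structure that Johnstone *et al.* (2004), section 3.3, could not verify for the boxcar.

## Appendix A: Proofs of theorems 1 and 2

A *code* on an interval $I$ is a measurable function equal to $\pm1$ on $I$ and to 0 elsewhere. All our codes are constant on each of countably many intervals that cover $I$ up to a null set, so the resulting sets may be taken open. The transform of a real function has even modulus, so we usually take $\xi\ge0$. We write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

Given a code $u$ on $[0,1]$, an integer $N\ge3$ and $\Delta>0$, use the signs of fact 1 to define

$$M[u;N,\Delta](t)=\sum_{k=0}^{N-1}\varepsilon_k\,u(t/\Delta-k).$$

This is a code on $[0,N\Delta]$, and its transform has modulus

$$\Delta|P_N(\Delta\xi)\,\hat u(\Delta\xi)|\asymp N^{1/2}\Delta\,|\hat u(\Delta\xi)|. \tag{9}$$

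### A.1. Three lemmas

**Lemma 1.** Let $y$ be integrable and vanish outside $[-\lambda,\lambda]$. Let $a(\xi)=a_0(1+\Delta|\xi|)^{-\mu}$ with $0<\Delta\le\lambda$ and $0\le\mu\le1$. If $|\hat y|\le a$, then $|\hat y'|\le C\lambda a$.

*Proof.* Choose $\varphi\in C_c^\infty$ equal to $-2\pi\mathrm it$ on $[-1,1]$. Then $\hat y'=\hat y*\{\lambda^2\hat\varphi(\lambda\,\cdot)\}$. Now use $a(\xi-x)\le a(\xi)(1+\lambda|x|)$. ∎

**Lemma 2** (rounding). Divide an interval $I$ into $N$ cells of length $\Delta$. Let $z\in C^\infty(\mathbb R)$ be real and vanish outside $I$. Suppose that $|z|\le1$ at the midpoints of the cells and that $|\xi\hat z(\xi)|\le B(1+\Delta|\xi|)^{-2}$. Then some code $y$ on $I$, constant on the cells, satisfies

$$|\hat y(\xi)-\hat z(\xi)|\le C(N^{1/2}+B)\min(\Delta,1/|\xi|),\qquad\xi\in\mathbb R.$$

*Proof.* Translate so that the midpoints are $k\Delta$, $0\le k<N$. Let $x$ be the step function with value $x_k=z(k\Delta)$ on the $k$th cell, and put $\xi_m=\xi-m/\Delta$. Poisson summation gives $\hat x(\xi)=\operatorname{sinc}(\Delta\xi)\sum_m\hat z(\xi_m)$. For every integer $m$,

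$$|\operatorname{sinc}(\Delta\xi)-1_{\{m=0\}}|\le C|\xi_m|\min(\Delta,1/|\xi|).$$

This is clear for $m=0$. For $m\ne0$, use $|\sin(\pi\Delta\xi)|\le\pi\Delta|\xi_m|$ if $\Delta|\xi|\ge\frac12$, and $\Delta|\xi_m|\ge\frac12$ otherwise. Summing over $m$ gives $|\hat x-\hat z|\le CB\min(\Delta,1/|\xi|)$.

By fact 2 there are signs $y_k$ for which $\sum_k(y_k-x_k)e(-kt)$ is $O(N^{1/2})$ at the $8N$ points $t=m/(8N)$. Bernstein's inequality extends this bound to all $t$. Finally, $\hat y-\hat x$ is this polynomial at $t=\Delta\xi$, multiplied by $\Delta\operatorname{sinc}(\Delta\xi)$. ∎

**Lemma 3** (low frequencies). Let $w>0$ be non-increasing on $[0,\infty)$, with $\xi w(\xi)\to\infty$. Let $y$ be real, bounded and compactly supported, with $\int y\neq0$ and $|\hat y(\xi)|\asymp w(\xi)$ for large $\xi$. Every open interval $J$ contains an interval $I$ such that $|\hat y+\hat 1_I|\asymp w(|\xi|)$ on $\mathbb R$.

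*Proof.* Since $|\hat 1_I(\xi)|\le1/|\xi|$, the conclusion holds for $|\xi|\ge\Lambda$, with $\Lambda$ independent of $I$. It remains to avoid zeros in $[-\Lambda,\Lambda]$.

The entire function $\hat y$ has finitely many zeros $\xi_k$ there, none at the origin. Near $\xi_k$ we have $\hat y(\xi)\sim c_k(\xi-\xi_k)^{m_k}$ with $c_k\neq0$. Choose $x\in J$ so that no $c_ke(x\xi_k)$ is real. In a punctured neighbourhood of each $\xi_k$, the number $e(x\xi)\hat y(\xi)$ is then not real.

Let $I$ have centre $x$ and length $h<1/\Lambda$. On $[-\Lambda,\Lambda]$ we have $e(x\xi)\hat 1_I(\xi)=h\operatorname{sinc}(h\xi)>0$, so the sum has no zero at or near any $\xi_k$. It has none elsewhere in $[-\Lambda,\Lambda]$ if $h$ is small. ∎

Suppose also that $w(2\xi)\asymp w(\xi)$. Then *it suffices to construct a bounded open set whose transform has modulus $\asymp w$ for large $\xi$*. Indeed, map that set affinely into $(0,\epsilon/2)$, adjoin $(\epsilon,1)$, and apply lemma 3 with $J=(\epsilon/2,\epsilon)$. This also justifies remark 1.

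### A.2. Proof of theorem 1

We first prove necessity. Plancherel's identity requires $\nu>\frac12$. If $\nu\ge1$, then

$$\|1_E(\cdot+h)-1_E\|_1=\int4\sin^2(\pi h\xi)\,|\hat 1_E(\xi)|^2d\xi\le C|h|.$$

So $1_E$ has bounded variation, and $E$ is a finite union of intervals up to a null set. Function (5) is almost periodic, is not identically zero and vanishes at 0. At infinity its modulus has positive upper limit, which excludes $\nu>1$, and lower limit zero, which excludes $\nu=1$.

Now fix $\frac12<\nu<1$ and choose $\mu$ with $\nu<\mu<\min(1,3\nu-1)$. We prove three claims. Parameters $r,\ell,\kappa,K,H,k$ are chosen in that order. Until they have all been fixed, constants without subscripts depend only on $\nu$ and $\mu$.

#### A.2.1. Finitely many codes that are not simultaneously small

**Claim 1.** There are codes $u_1,\dots,u_r$ on $[0,1]$ and a number $\xi_0$ such that $|\hat u_m(\xi)|\le C(1+|\xi|)^{-\mu}$ for all $m$ and $\xi$, and $\max_m|\hat u_m(\xi)|\ge c\xi^{-\mu}$ for $\xi\ge\xi_0$.

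*Proof.* Let $x_j=M[1_{[0,1]};\lceil2^{j(2-2\mu)}\rceil,2^{-j}]$ for $j\ge j_0$. Its length is of order $2^{j(1-2\mu)}$, so for large $j_0$ these codes are defined and have total length less than 1. By relation (9),

$$|\hat x_j(\xi)|\le C2^{-j\mu}\min(1,2^j/\xi),\qquad|\hat x_j(\xi)|\ge c2^{-j\mu}\quad\text{if }\xi\le2^{j-1}.$$

Form $u_m$ by concatenating the $x_j$ with $j\equiv m\pmod r$ and filling the rest of $[0,1]$ with the value 1. The upper bound follows by summation. If $2^{j-2}\le\xi\le2^{j-1}$ and $j\equiv m$, the parts other than $x_j$ contribute at most

$$C2^{-j\mu}\{2^{-r\mu}+2^{-r(1-\mu)}\}+1/\xi,$$

with $C$ independent of $r$. Take $r$ large and then $\xi_0$ large. ∎

#### A.2.2. The real part

For small $\kappa>0$, large $K$ and $j\ge1$, put

$$R=2r+1,\qquad Q=K^{2\nu-1},\qquad\tau_j=Q^{-j},\qquad V_{j,m}=M[u_m;\lfloor\kappa\tau_jK^j\rfloor,K^{-j}].$$

We take $K$ so large that $\kappa\tau_jK^j\ge3$, $K\ge\xi_0$ and $Q>r+2$. The code $V_{j,m}$ is supported in $[0,\kappa\tau_j]$. Let

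$$a_j(\xi)=\kappa^{1/2}K^{-j\nu}(1+K^{-j}|\xi|)^{-\mu}.$$

Claim 1, relation (9) and lemma 1 give

$$|\hat V_{j,m}|\le Ca_j,\qquad|\hat V_{j,m}'|\le C\kappa\tau_ja_j,\qquad\max_m|\hat V_{j,m}(\xi)|\ge ca_j(\xi)\ \text{ if }\xi\ge K^{j+1}. \tag{10}$$

Define

$$A=\sum_{j\ge1}A_j,\qquad A_j(\xi)=\operatorname{Re}\sum_{m=1}^re(-m\tau_j\xi)\,\hat V_{j,m}(\xi).$$

Since $\mu>\nu$, we have $|A(\xi)|\le C_K\xi^{-\nu}$.

**Claim 2.** Given $\ell\in(0,1)$, there are $\delta_0,\kappa>0$ such that the following holds for all large $K$. For each $j\ge1$ and each interval $I\subset[K^{j+1},\infty)$ of length $1/\tau_j$, the set $\{\xi\in I:|A(\xi)|\le\delta_0a_j(\xi)\}$ is covered by $R$ intervals of length $\ell/\tau_j$.

*Proof.* Let $\xi_1$ be the left end point of $I$. For every $i\geq1$ and $\xi\in I$,

$$a_i(\xi)\le2K^{(i-j)(\mu-\nu)}a_j(\xi_1).$$

The terms $A_i$ with $i<j$ therefore add up to $O\{K^{\nu-\mu}a_j(\xi_1)\}$. Since $|A_i'|\le C\tau_ia_i$, the terms with $i>j$ have total oscillation $O\{K^{\mu+1-3\nu}a_j(\xi_1)\}$ on $I$. In $A_j$, replacing $\hat V_{j,m}(\xi)$ by $\hat V_{j,m}(\xi_1)$ costs $O\{\kappa a_j(\xi_1)\}$. Hence

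$$A(\xi)/a_j(\xi_1)=\Pi(\tau_j\xi)+O(\kappa+K^{\nu-\mu}+K^{\mu+1-3\nu}),\qquad\xi\in I. \tag{11}$$

Here $\Pi$ is a real trigonometric polynomial of period 1 and degree at most $r$. By inequalities (10), one of its non-constant coefficients has modulus at least $c$.

The polynomial $\Pi^2-4\delta_0^2$ has at most $4r$ zeros per period, counted with multiplicity. So $\{|\Pi|\le2\delta_0\}$ has at most $R$ components in an interval of length 1. By equivalence of norms in finite dimension and translation invariance, a component of length at least $\ell$ would force every coefficient to be at most $C_\ell\delta_0$. Choose $\delta_0$ to exclude this. Both powers of $K$ in equation (11) are negative, so its error is at most $\delta_0$ for small $\kappa$ and large $K$. Since $a_j(\xi)\le a_j(\xi_1)$ on $I$, the claim follows. ∎

#### A.2.3. The imaginary part

**Claim 3.** For suitable parameters there are codes $y_j$ on $[(r+1)\tau_j,(r+2)\tau_j]$ such that $B=\sum_j\operatorname{Im}\hat y_j$ satisfies $|A(\xi)|+|B(\xi)|\asymp\xi^{-\nu}$ for large $\xi$.

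*Proof. Step 1: the set where $A$ is small.* We require $\ell\le1/(4R)$ and $\ell Q\ge1$. For an integer $k\ge1$, to be chosen last, put $X_j=K^{j+k+1}$.

On $[X_j,2X_{j+1}]$, each $a_i$ with $j\le i\le j+k$ is at least a constant multiple of $\xi^{-\nu}$, uniformly in $j$. By claim 2 there is thus a $\delta>0$, depending on $k$, such that the set

$$S=\{\xi\ge X_1:|A(\xi)|\le\delta\xi^{-\nu}\}$$

has the following property.

> (P) For $j\le i\le j+k$, the part of $S\cap[X_j,2X_{j+1}]$ in any interval of length $1/\tau_i$ is covered by $R$ intervals of length $\ell/\tau_i$.

We draw two consequences. First, cover $[X_j,2X_{j+1}]$ by at most $3X_{j+1}\tau_{j+k}$ intervals of length $1/\tau_{j+k}$. Property (P) replaces each interval of length $1/\tau_i$ by at most $R\lceil\ell Q\rceil\le Q/2$ intervals of length $1/\tau_{i-1}$. After $k$ steps, $S\cap[X_j,2X_{j+1}]$ is covered by at most $3\cdot2^{-k}X_{j+1}\tau_j$ intervals of length $1/\tau_j$.

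Second, put $G=Q/(4R)\geq1$. By (P) with $i=j+1$, each subinterval of $[X_j,2X_{j+1}]$ of length $1/\tau_{j+1}$ contains an open interval of length $2G/\tau_j$ that misses $S$. In particular we may choose $\Lambda_j\in[X_j,2X_j]$ at distance at least $G/\tau_j$ from $S$.

Let $S_j=S\cap[\Lambda_j,\Lambda_{j+1}]$. Let $\Sigma_j$ be a maximal subset of $S_j$ with mutual distances greater than $\ell/\tau_j$. Every point of $S_j$ is within $\ell/\tau_j$ of $\Sigma_j$. Every interval of length $1/\tau_j$ contains at most $R$ points of $\Sigma_j$, and

$$\#\Sigma_j\le3R\,2^{-k}X_{j+1}\tau_j. \tag{12}$$

Split $\Sigma_j$ into *clusters* at all gaps of length at least $G/\tau_j$. By the second consequence, a cluster has diameter less than $1/\tau_{j+1}$, and so has at most $R(Q+1)$ points.

*Step 2: a smooth function that is large on $S$.* Fix a real $\theta\in C_c^\infty(r+1,r+2)$ with integral 1. Let $\Theta(x)=\int\theta(t)\cos(2\pi xt)\,dt$, an even Schwartz function with $\Theta(0)=1$.

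In each cluster choose signs $\varepsilon_x$ that maximize $\sum_{x,x'}\varepsilon_x\varepsilon_{x'}\Theta\{\tau_j(x-x')\}$. Changing one sign cannot increase this sum, so

$$\varepsilon_x\sum_{x'\text{ in the cluster}}\varepsilon_{x'}\Theta\{\tau_j(x-x')\}\ge1 \tag{13}$$

for every $x$ in the cluster. We remain free to reverse all the signs of any cluster. The estimates in this step and the next do not depend on such reversals. Put

$$Z_j(\xi)=\sum_{x\in\Sigma_j}\varepsilon_x\big[\Theta\{\tau_j(\xi-x)\}-\Theta\{\tau_j(\xi+x)\}\big].$$

Fix an integer $D\ge\max\{3,1/(2\nu-1)\}$. The bounded density of $\Sigma_j$ gives, for $\xi\ge0$,

$$|Z_j(\xi)|\le C\{1+\tau_j\operatorname{dist}(\xi,\Sigma_j)\}^{-D},\qquad|Z_j'(\xi)|\le C\tau_j. \tag{14}$$

At a point of $\Sigma_j$, the other clusters and the reflected points contribute at most $C/G$. Inequalities (13) and (14) therefore give $|Z_j|\ge1-C/G-C\ell$ on $S_j$. Fix $\ell$ so that $C\ell\le\frac18$, and then fix $\kappa$ by claim 2.

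Let $b_j=(\tau_j/X_j)^{1/2}$, so that $b_{j+1}=K^{-\nu}b_j$, and take $\xi\in S_j$. The terms $b_iZ_i(\xi)$ with $i>j$ add up to $O(K^{-\nu}b_j)$. For $i<j$, the set $\Sigma_i$ lies to the left of $\Lambda_j$, so $\tau_i\operatorname{dist}(\xi,\Sigma_i)\ge Q^{j-i}$. As $Q^D\ge K$, these terms add up to $O(K^{\nu-1}b_j)$. We can now fix $K$, independently of $k$, so that

$$\Big|\sum_ib_iZ_i(\xi)\Big|\ge b_j/2,\qquad\xi\in S_j. \tag{15}$$

*Step 3: the cost of rounding.* For $H\ge1$ let

$$z_j(t)=2Hb_j\tau_j^{-1}\theta(t/\tau_j)\sum_{x\in\Sigma_j}\varepsilon_x\sin(2\pi xt).$$

Then $\operatorname{Im}\hat z_j=-Hb_jZ_j$. Since $\Sigma_j\subset[0,2X_{j+1}]$ and $\tau_jX_{j+1}\ge1$, the argument for inequality (14) also gives

$$|\hat z_j(\xi)|\le CHb_j(1+|\xi|/X_{j+1})^{-3}. \tag{16}$$

Divide $[(r+1)\tau_j,(r+2)\tau_j]$ into $n_j=\lceil H^2\tau_jX_{j+1}\rceil$ cells. Suppose for the moment that $|z_j|\le1$ at their midpoints. We have $n_j^{1/2}\le CHb_jX_{j+1}$, so lemma 2 and inequality (16) provide a code $y_j$ with

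$$|\hat y_j(\xi)-\hat z_j(\xi)|\le CHb_j\min(H^{-2},X_{j+1}/\xi).$$

For $\xi\ge X_j$ it follows that

$$\sum_i|\hat y_i(\xi)-\hat z_i(\xi)|\le CHb_j\sum_{h\in\mathbb Z}K^{h\nu}\min(H^{-2},K^{1-h})\le C_KH^{2\nu-2}\,Hb_j. \tag{17}$$

As $\nu<1$, we can fix $H$, independently of $k$, so that this is at most $Hb_j/4$. Inequality (15) then gives $|B|\ge Hb_j/4$ on $S_j$.

On $[\Lambda_j,\Lambda_{j+1}]$ we have $b_j\asymp\xi^{-\nu}$. Off $S$ we have $|A|>\delta\xi^{-\nu}$. This proves the lower bound of the claim, and inequalities (16) and (17) give $B=O(\xi^{-\nu})$.

*Step 4: the bound at the midpoints.* Each cluster contributes to $z_j$ a function bounded by $C_{K,H}b_j/\tau_j$. By inequality (12), there are at most $3R2^{-k}n_j$ clusters, which is at most $n_j$ for large $k$. Apply fact 2 with starting vector zero, one row for each midpoint and one column for each cluster. It gives reversals of the clusters such that, at every midpoint,

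$$|z_j|\le C_{K,H}\,b_j\tau_j^{-1}(2^{-k}n_j^2)^{1/4}\le C'_{K,H}\,2^{-k/4}.$$

The constant does not depend on $j$ or $k$. Choose $k$ so that the right-hand side is at most 1. ∎

#### A.2.4. Conclusion

The codes $V_{j,m}(\cdot-m\tau_j)$ and $y_j$ occupy disjoint subintervals of $(0,1)$. Extend the former evenly and the latter oddly, and call the sum $y$. Let $U=\{y\neq0\}$ and $E_0=\{y=1\}$. Then $1_{E_0}=(1_U+y)/2$, so

$$\hat 1_{E_0}=\tfrac12\hat 1_U+A+\mathrm iB.$$

Here $|\hat 1_U(\xi)|\le C\sum_j\min(\tau_j,1/\xi)=O(\xi^{-1}\log\xi)=o(\xi^{-\nu})$. Claim 3 and the reduction after lemma 3 complete the proof. ∎

### A.3. Proof of theorem 2

Necessity is Plancherel's identity. Sufficiency follows from the next result.

**Proposition 1.** There is an absolute constant $K>4$ with the following property. Let $(T_j)_{j\ge1}$ be positive and summable, with $\frac12\le T_{j+1}/T_j\le2$. Then there is an open set $E\subset[0,1]$ such that $\hat 1_E$ has no real zero and

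$$|\hat 1_E(\xi)|\asymp(T_jK^{-j})^{1/2},\qquad K^j\le\xi\le K^{j+1},\quad j\ge1.$$

Indeed, if $w$ is non-increasing and square integrable, then $t_j=K^jw(K^j)^2$ is summable. For part (a), take $T_j=\sum_{i\ge1}2^{-|i-j|}(t_i+2^{-i})\ge t_j$. In part (b) we have $t_{j+1}/t_j\to1$, and we take $T_j=t_j$ after changing finitely many terms.

We now prove the proposition. We choose a small $\eta>0$, put $L=\eta^{-6}$, and finally choose $K$ large, with $K>L^2$ in particular. Constants $c$ and $C$ do not depend on $\eta$, $K$ or $(T_j)$. Multiplying the sequence by a constant, we may assume that $T_1=1$, so that $T_jK^j\ge K(K/2)^{j-1}$.

#### A.3.1. The blocks

There is a code $u$ on $[0,1]$ with $|\hat u(\xi)|\asymp(1+|\xi|)^{-2/3}$ on $\mathbb R$. To obtain it, shrink the set of theorem 1 with $\nu=\frac23$ to a set $E_1\subset[0,\frac13]$. Apply lemma 3 to $1_{E_1}-\frac121_{[0,1]}$ with $J=(\frac12,1)$, and double the result.

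Let $M_j=M[u;\lfloor T_jK^j\rfloor,K^{-j}]$. By relation (9),

$$|\hat M_j(\xi)|\asymp a_j(\xi):=(T_jK^{-j})^{1/2}(1+K^{-j}|\xi|)^{-2/3}.$$

Put $a=\sum_ja_j$. On $[0,\infty)$, the function $a(\xi)$ decreases and $\xi a(\xi)$ increases. Directly from the definition,

$$\frac{a_{j+1}}{a_j}\le CL^{2/3}K^{-1/2}\ \text{ if }\xi\le LK^j,\qquad\frac{a_j}{a_{j+1}}\le CL^{2/3}K^{-1/6}\ \text{ if }\xi\ge K^{j+1}/L.$$

Let $I_j=[K^j,K^{j+1}]$ and $G_j=[LK^j,K^{j+1}/L]$. For large $K$ we obtain the following.

> (D) On $I_j$, the terms other than $a_j$ and $a_{j+1}$ add up to at most $\eta^2a$. On the closure of $I_j\setminus G_j$, one of $a_j$ and $a_{j+1}$ is also at most $\eta^2a$.

Thus the blocks can cancel only on the intervals $G_j$.

#### A.3.2. The links

Fix a real Schwartz function $\psi$ whose inverse Fourier transform is supported in some $[-C_0,C_0]$, such that $\psi\ge1$ on $[-\frac12,\frac12]$ and $|\psi(x)|\le c_0|x|^{-6}$ for $|x|\ge\frac32$. Here $c_0$ is a sufficiently small absolute constant. To obtain $\psi$, start from an even bump supported in $(-\frac32,\frac32)$ and equal to 2 on $[-\frac12,\frac12]$, and multiply its inverse transform by a wide, smooth, even cut-off.

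Let $h_j=\eta T_j$, and let $\mathcal M_j$ be the set of integers within distance $\frac12$ of $h_jG_j$. They are all positive. For $2^k\le m<2^{k+1}$ put $\Omega_m=a(2^k/h_j)$. On each block $\mathcal M_j\cap[2^k,2^{k+1})$ take the signs $\varepsilon_m$ of fact 1, or any signs if the block has fewer than three elements. Define

$$\Gamma_j(\xi)=H\sum_{m\in\mathcal M_j}\varepsilon_m\,\mathrm i^m\,\Omega_m\,\psi(h_j\xi-m).$$

The two monotonicity properties of $a$ give $\Omega_m\le2a(\xi)(1+|h_j\xi-m|)$ for all real $\xi$. They also give $\Omega_m\ge a(\xi)/2$ if $|h_j\xi-m|\le\frac12$.

For $\xi\in G_j$, let $m$ be an integer nearest to $h_j\xi$, and take the real part of $\mathrm i^{-m}\Gamma_j(\xi)$. Only indices with the parity of $m$ remain. Those other than $m$ are at distance at least $\frac32$ from $h_j\xi$. Hence

$$|\Gamma_j(\xi)|\ge H(\tfrac12-Cc_0)\,a(\xi)\ge Ha(\xi)/4,\qquad\xi\in G_j. \tag{18}$$

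Fix the absolute constant $H$ so that $Ha/4\ge a+|\hat M_j|+|\hat M_{j+1}|$. For all real $\xi$ we also have

$$|\Gamma_j(\xi)|\le Ca(\xi)\{1+h_j\operatorname{dist}(\xi,G_j)\}^{-4},\qquad|\Gamma_j'(\xi)|\le Ch_ja(\xi). \tag{19}$$

Let $\zeta_j$ be a complex number with $1\le|\zeta_j|\le2$, to be chosen below. Let $z_j$ be the real function with

$$\hat z_j(\xi)=\zeta_j\Gamma_j(\xi)+\overline{\zeta_j\Gamma_j(-\xi)}.$$

It is smooth and supported in $[-C_0h_j,C_0h_j]$. The points $\xi_k=2^k/h_j$ that occur lie in $[LK^j/4,2K^{j+1}/L]\subset I_j$. Fact 1 on each block, followed by (D), gives

$$\|z_j\|_\infty\le Ch_j^{-1/2}\sum_k\xi_k^{1/2}a(\xi_k)\le C\eta^{-1/2}(L^{-1/6}+L^{-1/2})\le C\eta^{1/2}\le1.$$

Divide $[-C_0h_j,C_0h_j]$ into $\lceil\eta^{-1}T_jK^{j+1}\rceil$ cells, whose length is $\asymp\eta^2K^{-j-1}$. By inequality (19),

$$|\xi\hat z_j(\xi)|\le C(T_jK^{j+1})^{1/2}(1+K^{-j-1}|\xi|)^{-3}.$$

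For $|\xi|\le K^{j+1}$ this follows from the monotonicity of $\xi a(\xi)$. Beyond that point, use $\operatorname{dist}(|\xi|,G_j)\ge|\xi|/2$ and $h_jK^{j+1}\ge1$. Lemma 2 now gives a code $y_j$, the $j$th *link*, with

$$|\hat y_j(\xi)-\hat z_j(\xi)|\le C\eta^{3/2}\,\frac{(1+x)^{2/3}}{1+\eta^2x}\,a_{j+1}(\xi),\qquad x=K^{-j-1}\xi. \tag{20}$$

The fraction is at most $\eta^{-4/3}$ for all $x\ge0$. It is at most $C$ if $x\le1$ or $x\ge L/2$.

#### A.3.3. Joining the pieces

Concatenate $M_1,y_1,M_2,y_2,\dots$ to obtain a code $y$ on a bounded interval. The positions of the pieces do not depend on the $\zeta_j$.

Fix $j$ and move the origin to the centre of the $j$th link, which does not affect $|\hat y|$. Let $F_j$ be the transform of the sum of the two adjacent blocks in this position. By (D) and lemma 1,

$$|F_j|\le Ca,\qquad|F_j'|\le CT_ja,\qquad|F_j|\ge ca\ \text{ on the closure of }I_j\setminus G_j. \tag{21}$$

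For $\xi\in I_j$ we have $\operatorname{dist}(\xi,G_i)\ge K^i$ when $i\ne j$, and $\operatorname{dist}(-\xi,G_i)\ge K^i$ for all $i$. By inequality (19), the corresponding terms $\Gamma_i(\pm\xi)$ add up to $O\{(\eta K)^{-4}a\}$. The other blocks are controlled by (D), and the rounding errors by inequality (20). For large $K$, therefore,

$$|\hat y-F_j-\zeta_j\Gamma_j|\le\begin{cases}C\eta^{1/6}a&\text{on }I_j,\\ C\eta^{3/2}a&\text{on }[LK^j/2,K^{j+1}].\end{cases} \tag{22}$$

Let $J_j$ be the union of the two intervals of length $C_1/h_j$ that adjoin $G_j$ on either side, where $C_1$ is a large absolute constant. Inequalities (18), (19) and (21) show that, whatever $\zeta_j$ is,

$$|F_j+\zeta_j\Gamma_j|\ge ca\quad\text{on }I_j\setminus J_j. \tag{23}$$

For large $K$, we have $J_j\subset[LK^j/2,K^{j+1}]$, and $a$ varies by a factor of at most 2 on each half of $J_j$.

We now choose $\zeta_j$. For small $\delta>0$, take a $(\delta/T_j)$-net of each half of $J_j$, with at most $C/(\eta\delta)$ points in all. If $|\zeta|\le2$, then $F_j+\zeta\Gamma_j$ changes by at most $C_2\delta a(x)$ within distance $\delta/T_j$ of a net point $x$. Call $\zeta$ *bad at $x$* if $|\zeta|\le2$ and

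$$|F_j(x)+\zeta\Gamma_j(x)|\le(C_2+1)\delta a(x).$$

If a bad value exists and $\delta$ is small, inequalities (21) force $|\Gamma_j(x)|\ge ca(x)$. The bad values at $x$ then lie in a disc of radius $C\delta$. The total bad area is at most $C\delta/\eta$.

Take $\delta$ to be a small absolute multiple of $\eta$. Some $\zeta_j$ in the annulus $1\le|\zeta|\le2$ is then bad at no net point, and for this value

$$|F_j+\zeta_j\Gamma_j|\ge c\eta a\quad\text{on }J_j. \tag{24}$$

For small $\eta$, the first error in inequality (22) is less than half of bound (23), and the second is less than half of bound (24). Fix such an $\eta$, and then fix $K$. We obtain $|\hat y|\asymp a$ on $[K,\infty)$.

By (D), $a\asymp(T_jK^{-j})^{1/2}$ on $I_j$, and so $\xi a(\xi)\to\infty$. The set $\{y=1\}$ has transform $\hat y/2+O(1/\xi)$. The reduction after lemma 3, with $w=a$, proves proposition 1. ∎

## Appendix B: Proofs of the statistical results

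Put $\beta=2s+d+1$. Constants may depend on $v,d,s,p,q$ and $r$.

### B.1. Lower bounds in theorem 3

**Lemma 4.** Let $v\ne0$. For each real $\chi\in L^2[0,1]$ there are numbers $t_j\ge0$, $j\ge j_0$, with $\sum_jt_j\le C\|\chi\|_2^2$ and

$$nt_j\le2^{j\beta}\quad\Longrightarrow\quad\mathcal R_n(\chi,v)\ge c_12^{-js}.$$

The constants $j_0$, $C$ and $c_1>0$ do not depend on $\chi$. If $\chi$ has bounded variation, then $t_j\le C_\chi2^{-j}$.

*Proof.* We may assume that $v_1\ne0$. Consider the orthonormal functions

$$\varphi_k(x)=\Psi_{j,k_1}(x_1)\prod_{i=2}^d\Phi_{j-m,k_i}(x_i),$$

with $m$ fixed so large that $|v\cdot l|\asymp2^j$ on their spectra. Their number is of order $2^{jd}$, their Fourier coefficients are $O(2^{-jd/2})$, and $\sum_k|\varphi_k|\le C2^{jd/2}$.

Let $t_j$ be the sum of $\sup_{[h,h+1]}|\hat\chi|^2$ over those integers $h$ for which $[h,h+1]$ contains one of these values $|v\cdot l|$. Each $h$ occurs for boundedly many $j$. Each supremum is at most $\int_h^{h+1}(2|\hat\chi|^2+|\hat\chi'|^2)$, so $\sum_jt_j\le C\|\chi\|_2^2$ by Plancherel's identity. For bounded variation, use $|\hat\chi(\xi)|\le C_\chi/|\xi|$.

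The functions $f_\omega=c2^{-j(s+d/2)}\sum_k\omega_k\varphi_k$, with $\omega_k=\pm1$, have degree $O(2^j)$ and sup-norm $O(c2^{-js})$. They belong to the Besov ball if $c$ is small. Each strip $h\le|v\cdot l|\le h+1$ contains $O(2^{j(d-1)})$ relevant frequencies. The Kullback–Leibler divergence between two vertices that differ in one coordinate is therefore at most

$$Cn\,2^{-j(2s+d)}\,2^{-jd}\,2^{j(d-1)}t_j=Cnt_j2^{-j\beta}.$$

Also, $\|\tilde f-f\|_p\ge\|\tilde f-f\|_1\ge c2^{-jd/2}\sum_k|\langle\tilde f-f,\varphi_k\rangle|$. When the divergences are bounded, Assouad's lemma (Tsybakov, 2009, section 2.7) shows that, at some vertex, a fixed fraction of the signs is misidentified on average. The risk is then at least $c_12^{-js}$. ∎

Inequalities (6) and (7) follow by taking $2^j$ to be a large multiple of $n^{1/\beta}$ and $n^{1/(\beta+1)}$ respectively.

Now assume statement (b), say $\mathcal R_n\le C\rho_n$. For large $n$, let $j(n)$ be the largest $j$ with $c_12^{-js}>C\rho_n$. Then $\rho_n^{-1/s}\asymp2^{j(n)}$, and lemma 4 forces $nt_{j(n)}>2^{j(n)\beta}$. Since $\sum_{n>x}n^{-2}\le2/x$,

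$$\sum_{n\text{ large}}n^{-2}\rho_n^{-\beta/s}\le C\sum_j2^{j\beta}\sum_{n:\,nt_j>2^{j\beta}}n^{-2}\le2C\sum_jt_j<\infty.$$

This is statement (c).

### B.2. Upper bounds in theorem 3

Suppose that $|\hat 1_E(\xi)|\ge cw(|\xi|)$, with $w$ positive and non-increasing. Let $\vartheta$ be a smooth even function, supported in the unit ball and equal to 1 near the origin. For $N\ge1$ put

$$\tilde f(x)=\sum_l\vartheta(l/N)\,\frac{y_l}{g_l}\,e(l\cdot x).$$

As $B^s_{q,r}\subset B^s_{p,\infty}$, the bias is $O(N^{-s})$ in $L^p$. At each point the random error is Gaussian, with variance at most $CN^d/\{nw(|v|N)^2\}$. Hence

$$\mathcal R_n(1_E,v)\le C\big\{N^{-s}+N^{d/2}n^{-1/2}/w(|v|N)\big\}. \tag{25}$$

For a set satisfying relation (3), the choice $N=\{n/\log(n)^\gamma\}^{1/\beta}$ gives rate (4).

Assume statement (c), put $N_m=\rho_m^{-1/s}$, and define

$$w(\xi)^2=\sum_{m:\,N_m\ge\xi}m^{-2}N_m^{\beta-1}.$$

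This function is finite, positive and non-increasing, and $\int_0^\infty w^2=\sum_mm^{-2}N_m^\beta<\infty$. Theorem 2 supplies a set $E$, which does not depend on $v$. Since $w(N_n)^2\ge N_n^{\beta-1}/n$, inequality (25) with $N=N_n/\max(1,|v|)$ gives $\mathcal R_n=O(\rho_n)$. This is statement (a), which plainly implies statement (b). ∎

### B.3. Proof of corollary 1

In part (a), $|g_l|\asymp(1+|l|)^{-\nu}$, which implies condition $C_\nu$. It also makes convolution with $g$ an isomorphism from the Sobolev space $H^{-\nu}$ onto $L^2$. The functions $2^{j\nu}\Psi_{j,k}$, with the constant, form a Riesz basis of $H^{-\nu}$, so their images form one of $L^2$.

The observation $y_l/g_l$ is $f_l$ plus Gaussian noise of variance $\asymp(1+|l|)^{2\nu}/n$. Variances can be increased by adding independent noise. The experiment therefore dominates the one with coefficients $(1+|l|)^{-\nu}$ and sample size $cn$, and is dominated by the one with sample size $Cn$.

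In part (b), the variance of $y_l/g_l$ for $|l|\le n$ is at most $(1+|l|)/n'$, where $n'=\lfloor cn/\log(n)^\gamma\rfloor$. Add independent noise to make it equal to this bound. We then have the observations with $|l|\le n$ from the model with coefficients $(1+|l|)^{-1/2}$ and sample size $n'$. In that model WaveD uses only frequencies $O(\sqrt{n'})$, so the bound recalled in Section 4.2 applies with $\nu=\frac12$ and $n'$ in place of $n$. ∎

## References

Ajjanagadde, G., Thrampoulidis, C., Yedidia, A. and Wornell, G. (2019) Near-optimal coded apertures for imaging via Nazarov's theorem. In *Proc. IEEE Int. Conf. Acoustics, Speech and Signal Processing*. (arXiv:1810.12871.)

Balister, P., Bollobás, B., Morris, R., Sahasrabudhe, J. and Tiba, M. (2020) Flat Littlewood polynomials exist. *Ann. Math.*, **192**, 977–1004. (Numbering as in arXiv:1907.09464.)

Bang, T. (1951) A solution of the "plank problem". *Proc. Am. Math. Soc.*, **2**, 990–993.

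De Canditiis, D. and Pensky, M. (2006) Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.*, **33**, 293–306.

de Leeuw, K., Kahane, J.-P. and Katznelson, Y. (1977) Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris* A, **285**, 1001–1003.

Donoho, D. L. (1995) Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harm. Anal.*, **2**, 101–126.

Johnstone, I. M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004) Wavelet deconvolution in a periodic setting. *J. R. Statist. Soc.* B, **66**, 547–573.

Johnstone, I. M. and Raimondo, M. (2004) Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, **32**, 1781–1804.

Kargaev, P. P. (1982) The Fourier transform of the characteristic function of a set, vanishing on an interval (in Russian). *Mat. Sb.*, **117**, 397–411.

Kerkyacharian, G., Picard, D. and Raimondo, M. (2007) Adaptive boxcar deconvolution on full Lebesgue measure sets. *Statist. Sin.*, **17**, 317–340.

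Nazarov, F. L. (1998) The Bang solution of the coefficient problem. *St Petersburg Math. J.*, **9**, 407–419.

Nazarov, F. and Olevskii, A. (2017) A function with support of finite measure and "small" spectrum. *Preprint* arXiv:1701.09114.

OpenAI (2026) Ultraflat real Littlewood polynomials. *Preprint*. (Available from github.com/openai/math.)

Pensky, M. and Sapatinas, T. (2011) Multichannel boxcar deconvolution with growing number of channels. *Electron. J. Statist.*, **5**, 53–82.

Raskar, R., Agrawal, A. and Tumblin, J. (2006) Coded exposure photography: motion deblurring using fluttered shutter. *ACM Trans. Graph.*, **25**, 795–804.

Spencer, J. (1985) Six standard deviations suffice. *Trans. Am. Math. Soc.*, **289**, 679–706.

Tendero, Y., Morel, J.-M. and Rougé, B. (2013) The flutter shutter paradox. *SIAM J. Imaging Sci.*, **6**, 813–847.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.
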